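# How Concentrated Can a Causal Cluster Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical and density-based causal clustering group units by the vector $\mu(X)$ of their counterfactual means. The existing theory assumes that this vector has a bounded density, so that a subgroup whose responses to $q$ treatments agree within $h$ has mass $O(h^q)$. We ask what the exponent is when $\mu$ is a typical $s$-smooth function of $d$ covariates. For $s\le2$ and all $d,q$, we show that the best exponent valid for almost every $\mu$ is
$$D=\min\Big\{q,\ \rho_*+\frac{d-\rho_*}{\min(s,2)}\Big\},$$
where $\rho_*$ is an explicit critical rank. Smoother maps can have far more complicated singularities. Nevertheless, for every $s>2$, including $s=\infty$, the same formula is correct to within $3/2$ in all dimensions, and it is exact once $d-\rho_*$ is large. The exponent governs the height of the density cluster tree and the uniform error of its plug-in estimator. It can be smaller than both $d$ and $q$, even for uniform covariates.

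## 1 Introduction

### 1.1 Homogeneous Subgroups

Causal clustering [1, 2] represents a unit with covariates $X\in\mathbb R^d$ by
$$\mu(X)=\big(\mathbb E[Y^1\mid X],\dots,\mathbb E[Y^q\mid X]\big),$$
and looks for groups of units with nearby representations. Kim, Kim, Wasserman and Kennedy [1] analyze hierarchical and density-based versions. Both of their theorems assume that $\mu(X)$ has a bounded Lebesgue density.

This assumption is not a consequence of regular covariates and smooth regression functions. It fails for every Lipschitz $\mu$ when $d<q$, and the employment study in [1] has $d=4$ and $q=8$. It can also fail when $d\ge q$, because mass accumulates where the Jacobian of $\mu$ loses rank. We therefore study the size of the largest $h$-homogeneous subgroup,
$$\Phi(h)=\sup_{y\in\mathbb R^q}\mathbb P\{\|\mu(X)-y\|\le h\},$$
and ask how it decays when nothing is known about $\mu$ except its smoothness.

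### 1.2 Concentration of Image Measures

The decay exponent of $\Phi$ is the *volume dimension* of Kim, Shin, Rinaldo and Wasserman [3]. They show that it controls the uniform error of kernel density estimators, and treat it as a given feature of the distribution.

Three lines of work bear on its value.

- Hunt and Kaloshin [4] show that almost every smooth map preserves the Rényi dimensions of orders in $(1,2]$, up to the dimension of the target, and that this can fail at higher orders. The volume dimension is the Rényi dimension of order infinity.
- For Gaussian fields of smoothness $s<1$, the theory of local times [5, 6] leads to the exponent $\min(q,d/s)$. Our result in that range is a version of this classical fact.
- For a given algebraic or analytic map, Aizenbud and Avni [7], Reiser [8], and Glazer, Hendel and Sodin [9] relate the boundedness or integrability of the image density to the singularities of the map.

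We determine the exponent for differentiable maps, where rank singularities appear. The main step is a bound on the codimension of the Taylor polynomials with small log canonical threshold (Proposition B.5), which requires no classification of singularities. To our knowledge, this bound and the formula for $s>1$ are new.

Several ideas in the proofs are borrowed. Lemma B.1 uses scale-by-scale concentration in the manner of Shmerkin and Suomala [10]. The construction in Lemma B.3 resembles the blenders of Bonatti and Díaz [11]. Proposition B.5 differentiates along an equisingular family, as in Teissier's Bertini theorem [12], and uses exponents of the kind introduced by Hsiang and Pati [13].

## 2 Framework

We observe independent copies of $(X,A,Y)$ with $A\in\{1,\dots,q\}$. Under consistency, no unmeasured confounding and positivity, $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$. We replace the density assumption of [1] by the following two.

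**Assumption A1.** $X$ has a density on $\mathcal X=[0,1]^d$ that is bounded above and away from zero.

**Assumption A2.** $\mu\in\mathcal C^s$ for some $s\in(0,\infty]$.

For finite $s$, write $s=k+H$ with $k$ an integer and $H\in(0,1]$. Then $\mathcal C^s$ is the closure of the smooth maps $\mathcal X\to\mathbb R^q$ in the Hölder norm $C^{k,H}$. For integer $s$ this is the usual $C^s$. For $s=\infty$ we use the space of smooth maps and set $H=1$.

The volume dimension is
$$d_{\rm vol}(\mu)=\liminf_{h\downarrow0}\frac{\log\Phi(h)}{\log h}.$$
Constant maps have $d_{\rm vol}=0$, so exceptional maps must be excluded. We use the standard notion of a null set in function space.

**Definition 2.1 (Prevalence [14]).** A Borel set $S\subset\mathcal C^s$ is *shy* if some random element $\xi$ with compactly supported law satisfies $\Pr(\mu_0+\xi\in S)=0$ for every $\mu_0\in\mathcal C^s$. A property holds for *almost every* $\mu$ if it holds outside a shy set.

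Countable unions of shy sets are shy, and nonempty open sets are not shy [14]. Our target is
$$D_*(d,q,s)=\sup\{\theta:\ d_{\rm vol}(\mu)\ge\theta\text{ for almost every }\mu\in\mathcal C^s\}.$$

**Notation.** We write $a\lesssim b$ for inequality up to a constant that does not depend on the scale or the sample size, and $a\asymp b$ when this holds in both directions. Covering a large ball by small ones gives $\Phi(Ch)\lesssim\Phi(h)$ for fixed $C$. We use this freely.

## 3 The Largest Homogeneous Subgroup

**Definition 3.1 (Critical Rank).** Let $\rho_*$ be the smallest integer $\rho\in[0,\min(d,q)]$ such that
$$(s-1)(d-\rho)(q-\rho)<d\quad\text{if }s<2,\qquad (d-\rho)(q-\rho)\le d\quad\text{if }s\ge2.$$
Put $D=\min\{q,\ \rho_*+(d-\rho_*)/\min(s,2)\}$.

Matrices of rank $\rho$ have codimension $(d-\rho)(q-\rho)$. For $s>1$, $\rho_*$ is the lowest rank that the Jacobian reaches on a set of maps that is not shy.

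**Theorem 3.1.** *Under A1 and A2, $D_*(d,q,s)=D$ for all $d,q\ge1$ and $0<s\le2$.*

All proofs are in the Appendix. At a point of rank $\rho$, the map changes by at most $h$ on a box with $\rho$ sides of order $h$ and $d-\rho$ sides of order $h^{1/s}$. The theorem says that such boxes account for all polynomial concentration beyond $h^q$.

For $s>2$, second and higher derivatives can degenerate as well. One might expect a point of high rank but great flatness to hold much more mass than a point of the lowest rank. The next theorem limits this effect uniformly over dimensions and smoothness.

**Theorem 3.2.** *Under A1 and A2, for all $d,q\ge1$ and $2<s\le\infty$,*
$$D-\tfrac32\le D_*(d,q,s)\le D.$$
*Moreover, $D_*(d,q,s)=D$ whenever $d-\rho_*\ge625/H$.*

Some condition is needed for equality. When $d=q=2$ and $s=\infty$, Whitney's cusp $(x_1,x_2^3+x_1x_2)$ persists under perturbation and has $d_{\rm vol}\le4/3$, whereas $D=3/2$.

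For $d=q$ and $s\ge2$, the formula reads $D=d-\frac12\lfloor\sqrt d\rfloor$. The largest homogeneous subgroup can thus exceed the size allowed by a bounded density by a factor of order $h^{-\lfloor\sqrt d\rfloor/2}$, on an open set of regression functions.

## 4 Consequences for Causal Clustering

As in [1], let $K$ be a nonnegative Lipschitz kernel supported in the unit ball, and put
$$\widetilde p_h(y)=\frac1{nh^q}\sum_{i=1}^nK\Big(\frac{\mu(X_i)-y}h\Big),\qquad p_h=\mathbb E\widetilde p_h.$$
The plug-in estimator $\widehat p_h$ uses $\widehat\mu$ in place of $\mu$. The components of the sets $\{p_h>t\}$ form the cluster tree. Its height is $\|p_h\|_\infty$, and its merge heights are estimated to within $\|\widehat p_h-p_h\|_\infty$.

**Proposition 4.1.** *Assume A1 and A2.*

*(a) We have $\|p_h\|_\infty\asymp h^{-q}\Phi(h)$. When $\Phi(h)$ is sufficiently small, $\sup_y\operatorname{var}\widetilde p_h(y)\asymp\Phi(h)/(nh^{2q})$.*

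*(b) Suppose $1/n\le h\le1$ and $n\Phi(h)\ge\log n$. With probability at least $1-1/n$, every $\widehat\mu$ with $\gamma=\|\widehat\mu-\mu\|_\infty\le h$ satisfies*
$$\|\widehat p_h-p_h\|_\infty\lesssim\sqrt{\frac{\Phi(h)\log n}{nh^{2q}}}+\frac{\gamma\,\Phi(h)}{h^{q+1}}.$$
*On the same event, each Euclidean complete-linkage cluster of the points $\widehat\mu(X_i)$ at height $h$ has $O(n\Phi(h))$ members.*

The first term in (b) is essentially the bound of [3]. Our theorems supply the exponent. Whenever $D_*=D$, almost every $\mu$ has tree height at most $h^{D-q}$ and error at most
$$\sqrt{\frac{\log n}{nh^{2q-D}}}+\frac{\gamma}{h^{q-D+1}},$$
both up to factors $h^{-o(1)}$. The exponents of the height and of the variance are attained on a set of maps that is not shy.

## 5 Illustration

Theorem 3.1 gives the following exact values. The first two rows use the dimensions of the case studies in [1], with all covariates treated as continuous.

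| $(d,q)$ | $s=1/2$ | $s=1$ | $s=3/2$ | $s=2$ |
|---|---|---|---|---|
| $(11,2)$, voting | 2 | 2 | 2 | 2 |
| $(4,8)$, employment | 8 | 4 | 11/3 | 4 |
| $(6,5)$ | 5 | 5 | 5 | 9/2 |
| $(25,25)$ | 25 | 25 | 68/3 | 45/2 |

The second row shows that the exponent is not monotone in the smoothness. The third shows that polynomial blow-up can occur with more covariates than treatments.

## 6 Discussion

A very dense causal cluster need not reflect a distinct subpopulation. It can arise at a rank singularity of $\mu$, and it then appears at the same location under every covariate law satisfying A1.

Some questions remain open. For $s>2$ and $d-\rho_*<625/H$, we determine $D_*$ only to within $3/2$, and we have not optimized either constant. The volume dimension ignores logarithmic factors, so $D_*=q$ does not by itself give a bounded density. Finally, Section 4 concerns the whole tree, and a single level set may be easier to estimate.

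## 7 Broader Impact

This work is theoretical. It suggests caution in treating a sharp density peak as evidence of a latent type of patient or respondent.

# Appendix

## A Results from the Literature

**(F1) Tubes [15].** Fix a real algebraic set of codimension at least $a$ in $\mathbb R^b$. Within any ball of radius $\omega\ge\delta$, its $\delta$-neighborhood has volume $O(\delta^a\omega^{b-a})$.

**(F2) Yomdin–Gromov parametrization [16].** A semialgebraic set $S\subset[-1,1]^d$ is covered by the images of at most $C$ maps $(0,1)^d\to S$ whose derivatives up to order $M$ are bounded by one. Here $C$ depends only on $d$, $M$, and the number and degrees of the defining polynomials.

**(F3) Stability of integrals [17, Theorem 0.2].** Let plurisubharmonic functions $\varphi_j$ converge to $\varphi$ in $L^1_{\rm loc}$. If $e^{-2\theta'\varphi}$ is integrable near $0$ and $0<\theta<\theta'$, then $e^{-2\theta\varphi_j}\to e^{-2\theta\varphi}$ in $L^1$ on a neighborhood of $0$.

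**(F4) Log canonical thresholds [17; 18, Chapter 9].** For an ideal $\mathfrak a=(f_1,\dots,f_j)$, $\operatorname{lct}(\mathfrak a)$ is the supremum of the $\theta$ for which $(\sum|f_i|)^{-2\theta}$ is integrable near $0\in\mathbb C^m$. Suppose $\mathfrak a$ vanishes only at $0$. On a log resolution,
$$\operatorname{lct}(\mathfrak a)=\min_E A_E/\operatorname{ord}_E\mathfrak a,$$
where $E$ ranges over the divisors above $0$ and $A_E-1$ is the order of the Jacobian determinant along $E$. The threshold does not increase under restriction to a linear subspace. It is Zariski lower semicontinuous in algebraic families.

## B Proofs

By A1, we may compute $d_{\rm vol}$ using Lebesgue measure on $\mathcal X$.

For finite $s$, let $\mathcal J$ be the space of polynomial maps $\mathbb C^d\to\mathbb C^q$ of degree at most $k$ with no constant term. Let $P_x\in\mathcal J$ be the Taylor polynomial of $\mu(x+\cdot)-\mu(x)$. *Truncation* deletes the terms of degree $k$. If a constructible set $\Sigma\subset\mathcal J$ has codimension $a$ and its truncation has codimension $a'$, we call $Ha+(1-H)a'$ its *weighted codimension*.

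### Proof of Theorem 3.1

Define the local concentration
$$\Psi_j=\max_C\ \sup_y\ \operatorname{vol}\{x\in C:\|\mu(x)-y\|\le2^{-js}\},$$
where $C$ ranges over the dyadic cubes of side $2^{-j}$.

**Lemma B.1.** *Let $s<\infty$. Almost every $\mu$ has the following property: if $\theta>0$ and $\Psi_j\le2^{-js\theta}$ for all large $j$, then $d_{\rm vol}(\mu)\ge\min(q,\theta)$.*

*Proof.* Take a smooth $\psi$ that equals one on $[0,1]^d$ and is supported in $(-\frac12,\frac32)^d$. Put $b_j=j^{-2}2^{-js}$ and
$$\xi(x)=\sum_{j\ge1}b_j\sum_{\nu\in\{0,\dots,2^j-1\}^d}U_{j\nu}\,\psi(2^jx-\nu),$$
with the $U_{j\nu}$ independent and uniform on $[-1,1]^q$. The series converges in $\mathcal C^s$ uniformly in the coefficients, so its law has compact support. Fix $\mu_0$, let $\mu=\mu_0+\xi$, and fix rational $\theta,\eta>0$. Set $h_j=2^{-js(1+\eta)}$.

For a given $y$, let $M_\nu$ be the volume of $\{\|\mu-y\|\le h_j\}$ in the cube $2^{-j}(\nu+[0,1]^d)$. Split the indices $\nu$ into $2^d$ parity classes. Condition on all coefficients except those of level $j$ in one class. On each cube of that class, $\mu$ is then a fixed function plus $b_jU_{j\nu}$. The corresponding $M_\nu$ are therefore independent. For large $j$, their conditional means sum to at most $(h_j/b_j)^q\Phi(Cb_j)$, whatever the values of the remaining coefficients.

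Independent variables $V_\nu\in[0,B]$ satisfy the Chernoff bound
$$\Pr\Big(\sum V_\nu>2\,\mathbb E\sum V_\nu+Bt\Big)\le e^{-t}.$$
Apply it with $B=2^{-js\theta}$, $V_\nu=\min(M_\nu,B)$ and $t=j^2$. Take a union bound over the classes and over an $h_j/2$-net of possible values of $\mu$, which has $2^{O(j)}$ points. By Borel–Cantelli, almost surely for all large $j$, the inequality $\Psi_j\le B$ implies
$$\Phi(h_j)\lesssim(h_j/b_j)^q\,\Phi(b_j)+j^22^{-js\theta}.$$
Since $h_j$ is geometric, taking logarithms gives
$$(1+\eta)d_{\rm vol}\ge\min\{\eta q+d_{\rm vol},\ \theta\}.$$
Hence $d_{\rm vol}\ge\min\{q,\theta/(1+\eta)\}$. Let $\eta\downarrow0$, and approximate real $\theta$ from below. ∎

**Lemma B.2.** *Let $1<s<\infty$. If $\Sigma$ has weighted codimension greater than $d$, then almost every $\mu$ has $P_x\notin\Sigma$ for all $x$. If $s<2$, weighted codimension equal to $d$ also suffices.*

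*Proof.* Add to $\mu_0$ a polynomial drawn uniformly from a ball of real elements of $\mathcal J$. For each $x$, the jet $P_x$ then has a uniformly bounded density and bounded support.

Cover $\mathcal X$ by $O(\delta^{-d})$ cubes of side $\delta$. On each cube, the coefficients of degree below $k$ vary by $O(\delta)$. Those of degree $k$ vary by $O(\omega)$, where $\delta\le\omega\lesssim\delta^H$. If $H<1$ we may take $\omega=o(\delta^H)$.

By (F1), the real points of $\Sigma$ in a bounded set are covered by $O(\omega^{a-\dim\mathcal J})$ balls of radius $\omega$. Within each ball, apply (F1) to the truncation of $\Sigma$. This shows that $P_x$ meets $\Sigma$ on a given cube with probability $O(\omega^a(\delta/\omega)^{a'})$. The total probability is $O(\delta^{a'-d}\omega^{a-a'})$, which tends to zero. ∎

**Lemma B.3.** *For every $s\in(0,\infty]$, the set of $\mu$ with $\Phi(h)\gtrsim h^D$ is not shy. In particular, $D_*\le D$.*

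*Proof.* We always have $\Phi(h)\gtrsim h^q$. For $s\le1$, Hölder continuity also gives $\Phi(h)\gtrsim h^{d/s}$, which settles that case.

For $s>1$, put $m=d-\rho_*$ and $r=q-\rho_*$. Suppose the Jacobian has rank at most $\rho_*$ at an interior point. Take a box there with sides $ch^{1/\min(s,2)}$ in $m$ kernel directions and $ch$ in the others. For small $c$, its image lies in a ball of radius $h$. It therefore suffices to show that the maps with such a point do not form a shy set. This is trivial if $mr=0$. Otherwise write $x=(x',x'')\in\mathbb R^{\rho_*}\times\mathbb R^m$ and $\mu=(\mu',\mu'')\in\mathbb R^{\rho_*}\times\mathbb R^r$.

*Case $s\ge2$.* Center the coordinates at an interior point. Since $mr\le d$, the vector $x'$ contains disjoint blocks $x^{(2)},\dots,x^{(r)}$ of length $m$. Set
$$\mu'=x',\qquad\mu''_1=\tfrac12\|x''\|^2,\qquad\mu''_l=\langle x^{(l)},x''\rangle\quad(l\ge2).$$
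The Schur complement of $\partial'\mu'$ in the Jacobian is $(x'',x^{(2)},\dots,x^{(r)})$. This is a submersion vanishing at the origin, so it still has a zero after a small $C^2$ perturbation of $\mu$. We obtain a nonempty open set of maps.

*Case $1<s<2$.* We show that the set contains a translate of every compact $\mathcal K\subset\mathcal C^s$, which precludes shyness. For large $L$, the functions
$$G_\xi=\partial''\xi''-\partial'\xi''(LI+\partial'\xi')^{-1}\partial''\xi',\qquad\xi\in\mathcal K,$$
are uniformly bounded and share a modulus of continuity $o(\delta^H)$.

For an integer $b$, the unit ball of $\mathbb R^{r\times m}$ has a $b^{-H}/4$-net of size $O(b^{Hmr})$. Since $Hmr<d$, for large $b$ we can assign to the net points $v$ disjoint closed grid cubes of side $1/b$ inside $(0,1)^d$. Choose a smooth $\mathbb Z^d$-periodic $w:\mathbb R^d\to\mathbb R^r$ with $(\partial'w,\partial''w)=(0,v)$ on the cube assigned to $v$.

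Choose positive $a_j\to0$ with $a_0\ge\sup\|G_\xi\|$ and $a_{j+1}\ge a_j/2$, such that every $G_\xi$ oscillates by at most $a_jb^{-(j+1)H}/4$ on cubes of side $b^{-j}$. Put
$$\mu_0(x)=\Big(Lx',\ \sum_{j\ge0}a_jb^{-js}w(b^jx)\Big).$$
As $0<H<1$, the tail of this lacunary series from index $j$ has Hölder norm $O(\sup_{i\ge j}a_i)$. Thus $\mu_0\in\mathcal C^s$.

Given $\xi\in\mathcal K$, we construct nested grid cubes $C_j$ of side $b^{-j}$ on which
$$\Big\|G_\xi+\sum_{i<j}a_ib^{-iH}v_i\Big\|\le a_jb^{-jH}.$$
Start with $C_0=\mathcal X$. Choose $v_j$ in the net so that the next term best cancels this sum at one point of $C_j$. The new sum is at most $a_jb^{-(j+1)H}/2$ throughout $C_j$. Let $C_{j+1}\subset C_j$ be the rescaled cube assigned to $v_j$.

At the common point of the $C_j$, the Schur complement for $\mu_0+\xi$ equals $G_\xi+\sum_ia_ib^{-iH}v_i=0$. ∎

*Proof of Theorem 3.1.* Lemma B.3 gives $D_*\le D$. For $s\le1$, apply Lemma B.1 with $\Psi_j\le2^{-jd}$.

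For $1<s\le2$, Lemma B.2 shows that almost every $\mu$ has rank at least $\rho_*$ everywhere. By compactness, its $\rho_*$ largest singular values are bounded below. Expand $\mu$ at any point of a set appearing in the definition of $\Psi_j$. That set then lies in a box with $\rho_*$ sides $O(2^{-js})$ and $d-\rho_*$ sides $O(2^{-j})$. Hence $\Psi_j\lesssim2^{-j(s\rho_*+d-\rho_*)}$, and Lemma B.1 gives $d_{\rm vol}\ge D$. ∎

### Proof of Theorem 3.2

For $2<s<\infty$ and a complex polynomial map $P$ vanishing at $0$, define
$$\operatorname{lct}_s(P)=\sup\{\theta:(\|P(z)\|+\|z\|^s)^{-2\theta}\text{ is integrable near }0\},$$
with integration over complex space.

**Lemma B.4.** *If $0<\theta<\inf_x\operatorname{lct}_s(P_x)$, then $\Psi_j\le2^{-js\theta}$ for all large $j$.*

*Proof.* Choose $\theta'$ strictly between $\theta$ and the infimum. The functions $\log(\|P_x(z)\|+\|z\|^s)$ are plurisubharmonic and depend continuously on $x$ in $L^1_{\rm loc}$. By (F3), compactness and Markov's inequality,
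$$\operatorname{vol}_{\mathbb C^d}\{\|P_x(z)\|+\|z\|^s\le\epsilon\}\lesssim\epsilon^{2\theta'}\tag{1}$$
for small $\epsilon$, uniformly in $x$.

Let $S=\{z\in\mathbb R^d:\|P_x(z)\|\le\epsilon,\ \|z\|\le\epsilon^{1/s}\}$, and suppose $\operatorname{vol}S>0$. By (F2), some chart $\phi$ has $|\det d\phi(u_0)|\gtrsim\operatorname{vol}S$ at some $u_0$. Let $R$ be its Taylor polynomial of degree $M-1$ at $u_0$.

Take a real cube in $(0,1)^d$ with vertex $u_0$ and side $\epsilon^{1/M}$. On it $\|R-\phi\|\lesssim\epsilon$, so $\|P_x\circ R\|\lesssim\epsilon$ and $\|R\|\lesssim\epsilon^{1/s}$. By equivalence of norms on polynomials of bounded degree, the same bounds hold on the complex polydisc $\mathbb D$ of radius $\epsilon^{1/M}$ about $u_0$.

By Bézout's theorem, general fibers of $R$ have at most $M^d$ points. The mean value inequality then gives
$$\operatorname{vol}_{\mathbb C^d}R(\mathbb D)\gtrsim\int_{\mathbb D}|\det dR|^2\gtrsim\epsilon^{2d/M}(\operatorname{vol}S)^2.$$
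Together with (1), this yields $\operatorname{vol}S\lesssim\epsilon^{\theta'-d/M}$.

Each set in the definition of $\Psi_j$, recentered at one of its points, lies in such an $S$ with $\epsilon\asymp2^{-js}$. Take $M$ large. ∎

**Proposition B.5.** *Let $s>2$ be rational, and let $\lambda\in\frac12\mathbb Z$ satisfy $0<\lambda\le\min(r,m/2)$. Let $V$ be the space of polynomial maps $\mathbb C^m\to\mathbb C^r$ with terms of degrees $2,\dots,k$. Let $Z$ be an irreducible component of $\{F\in V:\operatorname{lct}_s(F)<\lambda\}$. Write $N$ for its codimension in $V$, $N'$ for the codimension of its truncation in the truncation of $V$, and $W=HN+(1-H)N'$.*

*(a) If $m-2\lambda=g+f-1$ for integers $g,f\ge1$, then $W\ge gf\,(r+f+g/2-1)$.*

*(b) If $m\ge120$, then $N\ge m(m+r)/51$.*

*Proof.* For (b), set $g=1$ and $f=m-2\lambda\ge0$. Steps 1–3 apply to both parts.

**Step 1: a valuation that moves with $F$.** Write $s=s_1/s_2$ with positive integers $s_1,s_2$. Let $\mathfrak m$ be the ideal of the origin and $\mathfrak a=(F)^{s_2}+\mathfrak m^{s_1}$, so that $\operatorname{lct}_s(F)=s_2\operatorname{lct}(\mathfrak a)$. Take a log resolution of $\mathfrak a\mathfrak m$ on $Z_{\rm reg}\times\mathbb C^m$. By generic smoothness, over a dense open subset of $Z$ it restricts to a log resolution for each $F$, with exceptional divisors smooth over $Z$. Fix a general $F$.

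The resolution for $F$ maps to $\mathbb P^{m-1}$ through the blow-up of the origin. By Bertini's theorem, the strict transform of a general linear subspace of codimension $g-1$ is a log resolution of the restricted ideal. It meets only those divisors $E$ whose image in $\mathbb P^{m-1}$ has dimension at least $g-1$. By adjunction, $A_E$ is replaced there by $A_E-(g-1)\operatorname{ord}_E\mathfrak m$.

Restriction does not increase the threshold. Hence some such $E$, with $a=\operatorname{ord}_E\mathfrak m$ and $v=\operatorname{ord}_E/a$, satisfies
$$A_E/a-(g-1)<\lambda(2+u),\qquad\text{where }2+u=\min\{v(F),s\}.\tag{2}$$
The valuation of a vector or matrix means the least valuation of its entries.

Near a general point of $E$, write the resolution of the family as $x=\zeta(F,w,t)$, with $w\in\mathbb C^{m-1}$ and divisor $\{t=0\}$. Let $\mathcal O$ be the valuation ring of power series in $t^{1/s_2}$ with coefficients meromorphic in $w$. Put $\tau=t^a$, so that $v(\tau)=1$.

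The matrix $\Gamma=(t\partial_t\zeta,\partial_w\zeta)$ has $v(\det\Gamma)=A_E/a$. Write the valuations in its Smith normal form as $1+\delta_1\le\dots\le1+\delta_m$. The reduction of $\Gamma/\tau$ at $t=0$ has rank one more than the dimension of the image of $E$ in $\mathbb P^{m-1}$. Therefore $\delta_1=\dots=\delta_g=0$. With $\Delta_j=\sum_{i\le j}\delta_i$, inequality (2) becomes
$$\lambda u-\Delta_m>f.\tag{3}$$
In particular, $u>0$.

**Step 2: the tangent space of $Z$.** Let $T=T_FZ$ and $J=dF(\zeta)$. Throughout the family, $v(\zeta)\ge1$ and $v(F(\zeta))\ge2+u$. Differentiating in a direction $G\in T$ gives
$$G(\zeta)\in\Lambda:=\tau J\mathcal O^m+\tau^{2+u}\mathcal O^r.$$
Since $v(J)\ge1$, the Smith valuations of $\Lambda$ have the form $2+\beta_1\le\dots\le2+\beta_r$, with $0\le\beta_l\le u$.

Differentiating in $w$ and $t$ instead gives $v(J\Gamma)\ge2+u$. By the Smith form of $\Gamma$, the module $\tau J\mathcal O^m$ has generators of valuations at least $2+u-\delta_i$, for $1\le i\le m$. Let $S_j$ be the sum of the $j$ largest $\delta_i$, padded with zeros if $j>m$. Taking $r\times r$ minors of the generators of $\Lambda$ yields
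$$\sum_l\beta_l\ge ru-S_r.\tag{4}$$

**Step 3: counting transverse monomials.** By Gaussian elimination with pivots of least valuation, we can order the coordinates so that, for each $j$, the exterior product of the first $j$ rows of $\Gamma$ has valuation $j+\Delta_j$.

Let $\phi\in\mathbb C[x_1,\dots,x_j]$. The row $(t\partial_t,\partial_w)\phi(\zeta)$ has valuation at least $v(\phi)$. Its exterior product with the first $j-1$ rows is $\partial_j\phi(\zeta)$ times that of the first $j$ rows. Hence
$$v(\phi)\le v(\partial_j\phi)+1+\delta_j.$$
Now take any nonzero polynomial and differentiate it to its full degree in $x_m$, then in $x_{m-1}$, and so on. We find that its valuation is at most the *weight* $|\alpha|+\sum_i\alpha_i\delta_i$ of its lexicographically leading monomial $x^\alpha$.

After permuting the $r$ components, the same elimination gives a triangular basis of $\Lambda$. So if the first nonzero component of an element of $\Lambda$ is the $l$-th, its valuation is at least $2+\beta_l$.

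Consequently, $T$ contains no nonzero $G$ in which each $G_l$ uses only monomials of weight below $2+\beta_l$. Such monomials have degree below $s$, hence at most $k$. Thus
$$N\ge\sum_l\#\Big\{\alpha:\ |\alpha|\ge2,\ |\alpha|+\sum_i\alpha_i\delta_i<2+\beta_l\Big\}.\tag{5}$$

Since $F$ is general, $N'$ is the codimension of the sum of $T$ and the homogeneous maps of degree $k$. That sum maps into $\Lambda+\tau^k\mathcal O^r$. So (5) also holds for $N'$, with $\beta_l'=\min(\beta_l,k-2)$ in place of $\beta_l$.

We have $0\le\beta_l-\beta'_l\le H$. For every real $z$, it follows that
$$H\lceil\beta_l-z\rceil+(1-H)\lceil\beta_l'-z\rceil\ge\beta_l-z,$$
because the two ceilings either agree or differ by one. The monomials $x_1^\nu x_ix_j$, with $\nu\ge0$ and $i\le j$, are distinct. Counting them in both versions of (5) gives, for any set $\mathcal M$ of pairs $i\le j$,
$$W\ge\sum_{(i,j)\in\mathcal M}\ \sum_l(\beta_l-\delta_i-\delta_j).\tag{6}$$

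**Step 4: proof of (a).** Put $y=m-\lceil\lambda\rceil$ and $y'=y-(g-1)/2$. Then $y\ge g$ and
$$y'\ge\lambda+f+g/2-1\ge\lambda.$$
Take $\mathcal M=\{(i,j):i\le g,\ i\le j\le y\}$. It has $gy'$ elements, and $\sum_{\mathcal M}(\delta_i+\delta_j)=g\Delta_y$. Since $r\ge\lceil\lambda\rceil$,
$$\frac{S_r}r+\frac{\Delta_y}{y'}\le\frac{S_{\lceil\lambda\rceil}+\Delta_y}\lambda=\frac{\Delta_m}\lambda.$$
Combining this with (6), (4) and (3),
$$W\ge gy'r\,(u-\Delta_m/\lambda)\ge gf\,y'r/\lambda\ge gf\,(y'+r-\lambda).$$
The last inequality holds because $(y'-\lambda)(r-\lambda)\ge0$. This proves (a).

**Step 5: proof of (b).** Let $c=\#\{l:\beta_l>0\}$. By (3) and (4),
$$cu\ge c\beta_r\ge\sum_l\beta_l>(r-\lambda)u+\Delta_m-S_r.\tag{7}$$
Hence $r<c+\lambda\le c+m/2$.

Suppose first that $c\ge m/12$. Let $Q$ be the quadratic part of $F$. Reducing $\Lambda/\tau^2$ at $t=0$ shows that $dQ$ has rank at most $r-c$ at a nonzero point. At a fixed nonzero point, the Jacobian of a quadratic map ranges over all $r\times m$ matrices. Allowing the point to vary in $\mathbb P^{m-1}$, and recalling that $F$ is general, we obtain
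$$N\ge c(m-r+c)-m\ge(c-2)m/2\ge0.4\,cm.$$
As $m+r<19c$, the claim follows.

Suppose now that $c<m/12$. Then $m-r>m/2-c>0$, and (7) gives $c\beta_r>\Delta_{m-r}$. So fewer than $2c$ of $\delta_1,\dots,\delta_{m-r}$ are at least $\beta_r/2$. More than $m/4$ variables therefore have $\delta_i<\beta_r/2$. All quadratic monomials in these variables are counted in (5), so $N\ge m^2/32$. As $m+r<19m/12$, the claim follows again. ∎

*Proof of Theorem 3.2.* Lemma B.3 gives the upper bound. Let $\theta=D$ if $d-\rho_*\ge625/H$, and $\theta=D-3/2$ otherwise. We may assume $\theta>0$.

First let $s$ be rational. We claim that $\{P\in\mathcal J:\operatorname{lct}_s(P)<\theta\}$ is covered by finitely many constructible sets of weighted codimension at least $d+1$.

Consider the jets whose linear part has rank $\rho$, and put $m=d-\rho$ and $r=q-\rho$. If $\rho<\rho_*$, they have weighted codimension $mr\ge d+1$. So assume $\rho\ge\rho_*$.

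Work on the open set where a given $\rho\times\rho$ minor of the linear part is nonzero. Split $P=(P',P'')$ and $z=(z',x)$ accordingly. Then $(P',x)$ are local coordinates. Let $F(x)$ be the degree-$k$ Taylor polynomial of $P''$ on $\{P'=0\}$. The rank equals $\rho$ exactly when $F$ has no linear term. Near the origin,
$$\|P\|+\|z\|^s\asymp\|P'\|+\|F(x)\|+\|x\|^s.$$
In particular $\operatorname{lct}_s(P)\ge\rho$, so we may assume $\lambda:=\theta-\rho>0$. Integrating out $P'$ gives $\operatorname{lct}_s(P)=\rho+\operatorname{lct}_s(F)$.

Adding a polynomial in $x$ to $P''$ adds it to $F$. Thus $P\mapsto F$ is a submersion, and it is compatible with truncation. Each component $Z$ in Proposition B.5 therefore pulls back to a set of weighted codimension at least $mr+W$.

Put $e=\rho+d+1-2D$. This is an integer with $e\ge\rho-\rho_*+1\ge1$. Also
$$m=2(D-\rho)+e-1\le2r+e-1,$$
and $\lambda\le\min(r,m/2)$. By minimality of $\rho_*$, or directly if $\rho_*=0$,
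$$(m+e)(r+e)\ge(d-\rho_*+1)(q-\rho_*+1)\ge d+1.$$
It remains to show $W\ge e(m+r+e)$, for which $W\ge e(3r+2e)$ suffices. There are three cases.

- If $\theta=D-3/2$, then $m-2\lambda=e+2$. Part (a) with $g=3$ and $f=e$ gives $W\ge3e(r+e)$.
- If $\theta=D$ and $e\ge12$, use part (a) with $g=\lfloor e/2\rfloor$ and $f=\lceil e/2\rceil$. Then $gf\ge3e$ and $f+g/2-1\ge2e/3$.
- If $\theta=D$ and $e\le11$, then $m\ge d-\rho_*-10$, so $Hm\ge615$. Part (b) gives $W\ge HN\ge12(m+r)\ge e(m+r+e)$.

This proves the claim.

For irrational $s$, apply the claim to a rational $s'\in(s,k+1)$ with $s'-s<1/\dim\mathcal J$. We have $\operatorname{lct}_s\ge\operatorname{lct}_{s'}$, and the weighted codimensions change by less than one, so they still exceed $d$.

For every finite $s>2$, Lemma B.2 now shows that almost every $\mu$ has $\operatorname{lct}_s(P_x)\ge\theta$ for all $x$. Lemmas B.4 and B.1 give $d_{\rm vol}\ge\theta$.

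Finally, let $s=\infty$. The perturbations in Lemma B.2 are polynomials. Hence almost every smooth $\mu$ has $\operatorname{lct}_{s'}(P_x)\ge\theta$ for all $x$ and all integers $s'\ge3$, where $P_x$ has degree $s'-1$. Summing the bound of Lemma B.4 over the $2^{jd}$ cubes gives $d_{\rm vol}\ge\theta-d/s'$. Let $s'\to\infty$. ∎

### Proof of Proposition 4.1

Write $K_y=K((\mu(X)-y)/h)$. Both $K$ and $K^2$ are bounded above and below by positive multiples of indicators of balls. Hence
$$\sup_y\mathbb EK_y\asymp\sup_y\mathbb EK_y^2\asymp\Phi(h).$$
Since $(\mathbb EK_y)^2\lesssim\Phi(h)^2$, part (a) follows.

For (b), apply Bernstein's inequality on a grid of spacing $h/n$ in a bounded set containing the supports of $\widetilde p_h$ and $p_h$. The grid has $O(n^{2q})$ points, and the discretization error is $O(h^{-q}/n)$. This bounds $\|\widetilde p_h-p_h\|_\infty$ by the first term.

The same inequality, applied to a finite cover by balls, shows that every ball of radius $3h$ contains $O(n\Phi(h))$ of the points $\mu(X_i)$. With suitable constants, both events hold with probability at least $1-1/n$.

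Only points within $2h$ of $y$ contribute to $\widehat p_h(y)-\widetilde p_h(y)$, and each contributes $O(\gamma/(nh^{q+1}))$. This gives the second term. Finally, a complete-linkage cluster at height $h$ has estimated diameter at most $h$, so its true values lie in a ball of radius $3h$. ∎
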